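# A SHORT PROOF OF THE NESTEDNESS OF OPTIMAL SHAPE-PARTITIONS, WITH THE EXCEPTIONAL CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two finite multisets in $\mathbb R^d$ are nested if one of them has no point in the relative interior of the convex hull of the other. Boros and Hwang gave a convexity condition for the parts of an optimal partition with prescribed sizes to be pairwise nested, and applied it to weighted sum-of-squares clustering. Read literally, both statements have counterexamples. With ordinary interiors both are true, and we prove them in a few lines. With relative interiors, the general condition suffices when the parts are full-dimensional or there are no ties. The clustering theorem holds for all sets of distinct points, and for multisets with one exactly described exception. Its proof uses one interchange and one convex function, and neither the general condition nor an expansion of the cost.

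**Key words.** nested partitions, shape-partitions, sum-of-squares clustering

**AMS subject classifications.** 62H30, 05A18

## 1. Introduction.

Let a finite multiset $X\subset\mathbb R^d$, $d\ge1$, be divided into nonempty parts $\pi=(\pi_1,\dots,\pi_p)$ at a cost $F(\pi)$. The sizes $n_i=|\pi_i|$ form the *shape* of $\pi$. We call $\pi$ an *optimal shape-partition* if no partition of the same shape is cheaper. A partition that is optimal when the sizes, or the number of parts, are left free is also optimal for its own shape, so we treat only shape-partitions.

There are in general too many partitions to compare, and one looks for geometric properties that narrow the search. Write $\operatorname{conv}(S)$ for the convex hull of $S$, $\operatorname{conv}^*(S)$ for its relative interior, and $\operatorname{conv}^\circ(S)$ for its interior in $\mathbb R^d$. A partition is *consecutive* if the sets $\operatorname{conv}^*(\pi_i)$ are pairwise disjoint. It is *nested* if any two parts can be named $\pi_i,\pi_j$ so that $\pi_j\cap\operatorname{conv}^*(\pi_i)=\emptyset$. We call it *weakly nested* if this holds with $\operatorname{conv}^\circ$ in place of $\operatorname{conv}^*$. The last two notions agree when all the hulls are full-dimensional, and also for distinct points when $d=1$.

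Fisher [6] showed that sum-of-squares clustering on the line has a consecutive optimum, and Barnes, Hoffman, and Rothblum [2] studied optima with disjoint hulls in higher dimensions. Nested optima go back to Boros and Hammer [3]. Boros and Hwang [4] gave a general sufficient condition for nestedness (their Theorem 2.1) and deduced that weighted sum-of-squares optima are nested (their Theorem 3.1). The deduction expands the effect of an interchange as a quadratic in two vectors, shows that one of two leading coefficients is negative, passes from concavity to the general condition, and extends from two parts to $p$ parts. Golany, Hwang, and Rothblum [7] later obtained optima separated by spheres for a class of costs depending on the sizes, sums, and sums of squared norms of the parts.

We prove both theorems of [4], under the same numbers and with corrections that we show to be necessary. For the general condition we keep the idea of [4] and remove a step. That proof was already short, so the gain in length is small. The substantial simplification is in the clustering theorem, where all four steps just listed disappear. The new proof also says which of two parts is the inner one.

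The device we use is to hold the centroids fixed while points move. It is the familiar step of Lloyd's method [10], and it underlies Voronoi descriptions of optimal clusterings such as that of Inaba, Katoh, and Imai [9]. Assignments to fixed centers with prescribed sizes were described by Aurenhammer, Hoffmann, and Aronov [1]. Brieden, Gritzmann, and Klemm [5, Corollary 2] treat arbitrary assignment costs by linear programming duality. Together with the integrality of the transportation polytope, their result gives the nonstrict form of inequality (4) below. We obtain the strict form directly and use none of these results. We have not been able to consult the full text of [7] or the monograph [8], and we claim no priority for the device or for separation by spheres.

## 2. The main results.

Let $\pi$ be an optimal shape-partition for an arbitrary cost $F$, and fix $i\ne j$. As in [4], let $\Delta:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be a continuous function with $\Delta(z,z)=0$ for all $z$, whose value at $x\in\pi_i$, $y\in\pi_j$ is the increase in cost when $x$ and $y$ are interchanged. Put

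$$C_y=\{t\in\mathbb R^d:\Delta(t,y)\ge0\}.$$

We say that $(i,j)$ satisfies *condition* (C) if, for some such $\Delta$ and every $y\in\pi_j$, the set $C_y$ is convex and has $y$ on its boundary. The hypothesis of [4, Theorem 2.1] is that $p=2$ and that $(1,2)$ or $(2,1)$ satisfies (C).

**THEOREM 2.1.** *Let $\pi$ be an optimal shape-partition in which any two parts satisfy* (C) *in some order $(i,j)$.*

(a) *Then $\pi$ is weakly nested.*

(b) *Suppose also that, for each of these ordered pairs, either $\operatorname{conv}(\pi_i)$ is full-dimensional or every $y\in\pi_j$ has $\Delta(x,y)\neq0$ for some $x\in\pi_i$. Then $\pi$ is nested.*

*Proof.* (a) For $y\in\pi_j$, optimality gives $\pi_i\subset C_y$, so $\operatorname{conv}^\circ(\pi_i)\subset\operatorname{int}C_y$, and $y\notin\operatorname{int}C_y$.

(b) The full-dimensional case is (a). In the other case $\Delta(x,y)>0$, so $x\in\operatorname{int}C_y$ by continuity. Any $z\in\operatorname{conv}^*(\pi_i)$ can be written as $\varepsilon x+(1-\varepsilon)u$ with $0<\varepsilon<1$ and $u\in\operatorname{conv}(\pi_i)$. It therefore lies in the open subset $\varepsilon\operatorname{int}C_y+(1-\varepsilon)u$ of $C_y$, and so $z\ne y$. □

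The last step is the standard line segment principle [11, Theorem 6.1].

In [4] nestedness is asserted without the extra assumption in (b). This fails even for distinct points. Take

$$\pi_1=\{(0,0),(2,0)\},\qquad \pi_2=\{(1,0),(3,0)\},$$

and let the cost be the sum of the second coordinates in the second part. Every partition is optimal, and $\Delta(x,y)=x_2-y_2$ makes each $C_y$ the closed upper half-plane. Thus (C) holds, but $\pi$ is not nested.

In fact (a) is everything that the hypothesis implies about the partition.

**PROPOSITION 2.2.** *Every weakly nested partition satisfies the hypothesis of Theorem* 2.1(a) *for the cost $F\equiv0$.*

*Proof.* Suppose that $\pi_j\cap\operatorname{conv}^\circ(\pi_i)=\emptyset$, and put

$$\Delta(x,y)=-\operatorname{dist}\bigl(x,\operatorname{conv}(\pi_i\cup\{y\})\bigr).$$

This function is continuous and vanishes when $x=y$ or $x\in\pi_i$. It gives $C_y=\operatorname{conv}(\pi_i\cup\{y\})$. Each $y\in\pi_j$ lies outside $\operatorname{conv}^\circ(\pi_i)$, hence on the boundary of a closed half-space containing $\pi_i$. That half-space contains $C_y$, so $y$ is a boundary point of $C_y$. □

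For particular costs one can prove more, namely

$$y\notin\operatorname{conv}(\pi_i\setminus y)\qquad\text{for all }y\in\pi_j,\tag{1}$$

where $\pi_i\setminus y$ is $\pi_i$ with all copies of $y$ removed. For distinct points, (1) reads $\pi_j\cap\operatorname{conv}(\pi_i)=\emptyset$, which gives nestedness at once.

For multisets there is one exception. Call $\pi$ *degenerate* if some part consists only of copies of a point $z$, and another part $\pi_j$ has $z\in\pi_j\cap\operatorname{conv}^*(\pi_j)$. By definition, such a partition is not nested.

**LEMMA 2.3.** *If any two parts of $\pi$ satisfy* (1) *in some order, then $\pi$ is weakly nested, and it is nested unless it is degenerate.*

*Proof.* A polytope is the hull of its vertices, so by (1), $\pi_j$ meets $\operatorname{conv}(\pi_i)$ only in vertices. A vertex $z$ is never an interior point, and it is a relative interior point only if $\operatorname{conv}(\pi_i)=\{z\}$. In that case the pair is still nested unless $z\in\pi_j\cap\operatorname{conv}^*(\pi_j)$. □

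This gives the corrected form of [4, Corollary 2.2]. Recall that a continuous function $g$ is *strictly quasi concave* if $g(t)>\min\{g(u),g(v)\}$ whenever $t$ lies strictly between two different points $u$ and $v$.

**COROLLARY 2.4.** *Let $\pi$ be an optimal shape-partition. Suppose that any two parts can be ordered so that $\Delta(\cdot,y)$ is strictly quasi concave for all $y\in\pi_j$. Then $\pi$ is weakly nested, and it is nested unless it is degenerate.*

*Proof.* The function $\Delta(\cdot,y)$ vanishes at $y$ and is positive strictly between any two points of $C_y$. Hence $C_y\setminus\{y\}$ is convex. It contains $\pi_i\setminus y$, so (1) holds. □

## 3. Application to clustering.

If a multiset $S$ has centroid $\bar s$, then $\sum_{x\in S}(x-\bar s)=0$, and so

$$\sum_{x\in S}\|x-c\|^2=\sum_{x\in S}\|x-\bar s\|^2+|S|\,\|c-\bar s\|^2.\tag{2}$$

For the next theorem we need only the consequence that $c=\bar s$ is the unique minimizer of the left side.

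**THEOREM 3.1.** *Let $\pi$ be an optimal shape-partition for the cost*

$$F(\pi)=\sum_{k=1}^p w_k\sum_{x\in\pi_k}\|x-c_k\|^2,\tag{3}$$

*where $w_k>0$ and $c_k$ is the centroid of $\pi_k$. Then* (1) *holds whenever $i\ne j$ and $w_i\ge w_j$. Hence $\pi$ is weakly nested, and it is nested unless it is degenerate. In particular, it is nested if the points are distinct.*

*Proof.* Since $w_i\ge w_j$, the quadratic

$$h(t)=w_i\|t-c_i\|^2-w_j\|t-c_j\|^2$$

is convex. Interchange $x\in\pi_i$ and $y\in\pi_j$, where $x\ne y$. If distances are still measured to the old centroids, the cost changes by $h(y)-h(x)$. Both centroids have moved, so the true change is strictly smaller. By optimality the true change is nonnegative, and therefore

$$h(x)<h(y).\tag{4}$$

Thus the convex set $\{t:h(t)<h(y)\}$ contains $\pi_i\setminus y$ and does not contain $y$. This proves (1), and Lemma 2.3 gives the rest. □

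A degenerate partition is never nested, so this proves the assertion of [4, Theorem 3.1] in every instance in which it is true.

Degenerate optima do occur. Take $X=\{-1,0,0,0,1\}$ with shape $(2,3)$ and weights $(5,1)$. The degenerate partition $(\{0,0\},\{-1,0,1\})$ costs $2$. Any other first part contains two different integers and costs at least $5/2$ by itself.

The result on pairwise distances [4, Theorem 3.4] needs no second computation.

**COROLLARY 3.2.** *For the cost $\sum_k w_k\sum_{x,x'\in\pi_k}\|x-x'\|^2$ with $w_k>0$, an optimal shape-partition is weakly nested, and it is nested unless it is degenerate.*

*Proof.* Summing (2) over $c\in S$ shows that this cost, taken over ordered pairs, is (3) with weights $2n_kw_k$. These are constant for a fixed shape. □

When the weights are equal, $h$ is affine. For distinct points, (4) then separates any two parts strictly by a hyperplane, which is the $d$-dimensional form of Fisher's theorem. Keeping track of the last term of (2) gives the wider range of weights in [4, Corollary 3.2].

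**COROLLARY 3.3.** *In Theorem* 3.1, *suppose that $|w_i-w_j|\le w_i/n_i+w_j/n_j$ for all $i\ne j$, and that no part consists only of copies of a point that is repeated in $X$. Then $\pi$ is consecutive.*

*Proof.* Let $w_i\ge w_j$, and put $\mu=w_i-w_j$ and $\lambda=w_i/n_i+w_j/n_j$. An interchange moves the centroids by $(y-x)/n_i$ and $(x-y)/n_j$. Hence (2) and optimality give

$$0\le h(y)-h(x)-\lambda\|x-y\|^2\qquad(x\in\pi_i,\ y\in\pi_j).\tag{5}$$

Suppose that $\operatorname{conv}^*(\pi_i)$ and $\operatorname{conv}^*(\pi_j)$ share a point, and take it as the origin. Then there are convex combinations $\sum_{x\in\pi_i}\alpha_xx=\sum_{y\in\pi_j}\beta_yy=0$ with all coefficients positive. Put $A=\sum\alpha_x\|x\|^2$ and $B=\sum\beta_y\|y\|^2$. Since $h(t)-\mu\|t\|^2$ is affine, averaging (5) with weights $\alpha_x\beta_y$ gives

$$(\lambda+\mu)A+(\lambda-\mu)B\le0.$$

As $0\le\mu\le\lambda$ and $\lambda>0$, we get $A=0$. So $\pi_i$ consists of copies of the origin, and the hypothesis forces $n_i=1$. But then $\lambda>w_i>\mu$, so $B=0$ and the origin is repeated in $X$, a contradiction. □

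## 4. Concluding remarks.

(i) Optimality was used only for interchanges of two points. The results therefore hold for every partition that no single interchange improves.

(ii) In Theorem 3.1, each $w_k\|\cdot\|^2$ may be replaced by a positive definite quadratic form $Q_k$. The centroid is still the unique minimizer, and the same proof gives (1) whenever $Q_i-Q_j$ is positive semidefinite. This includes the weights on coordinates considered in [4].

(iii) We have not treated the general criterion for consecutiveness in [4], its separate one-dimensional results on medians, or its open questions.
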